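# CAUSAL FACTORIZATION WITH A REMAINDER OF LEAST ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal linear map factors causally over another one up to an additive remainder. For time-invariant discrete-time maps with finitely many inputs and outputs, over any field, the least order of the remainder is shown to equal an invariant called relative latency. For stable real rational maps, the least order is also found exactly when factor and remainder must be stable but may vary with time. These results give the least order of the precompensator that must accompany output feedback, under a coprimeness assumption when internal stability is required.

## 1. Introduction.

Hammer and Heymann [1981, Theorem 5.2] proved that a linear map $h$ factors as $h=gf$, with $g$ causal, exactly when the latency kernel of $f$ lies in that of $h$. They deduced (Theorem 7.2 there) that a bicausal precompensator for an injective system can be replaced by output feedback and a "precompensator remainder" whose order is at most the sum of the system's latency indices. They raised the question of the least order for a given precompensator, and showed that their bound is attained in the worst case. Stability was brought into this theory, for time-invariant compensators, by Hammer [1983a], [1983b].

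Several time-invariant instances of the least order question are classical. When $f$ is a pure delay it is the partial realization problem (Tether [1970], Kalman [1971]). For injective $f$ it is a tangential interpolation problem of the kind solved by Antoulas, Ball, Kang and Willems [1990]. The search for a causal factor of least order is the minimal design problem (Wang and Davison [1973], Forney [1975]). The solutions so obtained may be unstable. For stable minimal design, Scott and Anderson [1978] gave a search through successive orders. For the related problem of functional observers, Fernando [2026] determines the least time-invariant order that permits arbitrary pole assignment. It is also known that periodic compensators can stabilize where time-invariant ones cannot (Anderson and Moore [1981], Khargonekar, Poolla and Tannenbaum [1985]).

The present paper studies the equation $h=gf+e$ in discrete time. We first show that the least order of $e$ equals an invariant $\lambda$, the *relative latency* of $h$ over $f$. Neither injectivity nor rationality is assumed, and time variation does not lower the order. The factorization theorem of Hammer and Heymann is the case $\lambda=0$. Besides unifying the classical cases, this result prepares the stable problem.

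Our main result concerns stable real rational $f$ and $h$, with $g$ and $e$ stable, linear and possibly time-varying. The relative latency then has a stable counterpart $\lambda_s$. The least order is $\lambda_s$, unless an explicit family of companion matrices has an irreducible block whose nonzero eigenvalues have a fixed product of modulus at least one. In that case it is $\lambda_s+1$. The minimum is always attained by periodic systems. Under a coprimeness assumption, the same method gives the least order of a precompensator remainder in an internally stable configuration. The least order of a stable *time-invariant* remainder is not determined here, but it can be arbitrarily larger.

Terminology is fixed in §2, and relative latency is introduced in §3. Section 4 contains the main technical tool, a criterion for the existence of stable products in a family of matrices. The causal problem is solved in §5 (Theorem 5.6) and the stable problem in §6 (Theorem 6.2). Feedback is taken up in §7.

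## 2. Linear maps, time-varying systems and stability.

Let $K$ be a field and let $U,Y,W$ be finite dimensional $K$-linear spaces, with $q:=\dim W$. As in Hammer and Heymann [1981], $\Lambda U$ is the space of sequences $u=\sum u_tz^{-t}$ that vanish for all sufficiently negative $t$, and $\Omega^-K=K[[z^{-1}]]$. A causal $\Lambda K$-linear map $f$ is identified with its transfer matrix over $\Omega^-K$, and $f(\infty)$ is its constant coefficient. The map is strictly causal if $f(\infty)=0$ and bicausal if $f(\infty)$ is invertible. Its latency kernel $\ker\pi^-f$ consists of the $u\in\Lambda U$ with $(fu)_t=0$ for $t<0$.

By a *system* we mean a recursion

$$
(2.1)\qquad x_{t+1}=A_tx_t+B_tu_t,\qquad w_t=C_tx_t+E_tu_t,\qquad x_t\in K^{n_t},\quad t\in\mathbb Z .
$$

Started from rest, it defines a causal map $\Lambda U\to\Lambda W$. Its *order* is $\sup_t n_t$. For $K=\mathbb R$ the system is *stable* if its dimensions and coefficients are bounded and $\|A_{t-1}\cdots A_s\|\le c\theta^{t-s}$ for some $c$, some $\theta<1$ and all $t>s$. A map is stable if a stable system realizes it. Sums and composites of stable maps are stable. A periodic system is stable as soon as all its free motions tend to zero.

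We work in two settings, each with a ring $\mathscr S$ and a class of *signals*.

- **(C)** $K$ is arbitrary, $\mathscr S=\Omega^-K$, and the signals are the elements of $\Lambda U$.
- **(S)** $K=\mathbb R$, and $\mathscr S$ is the ring of causal rational functions with no poles in $|z|\ge1$. The signals are the sequences $(u_t)_{t\in\mathbb Z}$ of at most polynomial growth as $t\to-\infty$.

Both rings are principal ideal domains, and they act on signals by convolution. In setting (S), stable systems also act on signals, through absolutely convergent sums. Hence an identity between stable maps that holds on $\Lambda U$ holds on all signals.

In setting (C) the next lemma is the factorization theorem of Hammer and Heymann. One proof serves both settings.

**Lemma 2.2.** *Let $f$ be a matrix and $\varphi$ a row over $\mathscr S$. Then $\varphi=\gamma f$ for some row $\gamma$ over $\mathscr S$ if and only if $(\varphi u)_0=0$ for every signal $u$ with $(fu)_t=0$ for all $t\le0$.*

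*Proof.* Necessity is clear. For sufficiency, invertible matrices over $\mathscr S$ act bijectively on signals and preserve vanishing on $t\le0$. By the Smith form we may take $f$ diagonal and, testing one input at a time, scalar. If $f=0$, impulses give $\varphi=0$.

Otherwise, up to a unit, $f=z^{-k}\psi$, where $\psi$ is a polynomial in $z^{-1}$ with $\psi(\infty)=1$. In (C) we have $\psi=1$, and in (S) all zeros of $\psi$ lie in $|z|\ge1$. Put $N:=k+\deg\psi$. Reducing modulo $f$, we may suppose that $\varphi$ is a polynomial in $z^{-1}$ of degree less than $N$.

Prescribe $u_0,\dots,u_{1-N}$ arbitrarily and solve $(\psi u)_t=0$, $t\le-k$, backwards. The result is a signal, since its tail is zero or a combination of sequences $t^i\mu^t$ with $|\mu|\ge1$. Thus $(\varphi u)_0=0$ forces $\varphi=0$. □

## 3. Feedback, remainders and relative latency.

Let $f:\Lambda U\to\Lambda Y$ be strictly causal and let $l:\Lambda U\to\Lambda U$ be bicausal. A *representation* of $l$ consists of a causal feedback $g$ and a precompensator remainder $v$ with $l=(I+gf)^{-1}v$. Equivalently,

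$$
(3.1)\qquad l=(-g)(fl)+v .
$$

More generally, let $f:\Lambda U\to\Lambda Y$ and $h:\Lambda U\to\Lambda W$ be any matrices over $\mathscr S$. A *factorization of $h$ over $f$ with remainder $e$* is an identity

$$
(3.2)\qquad h=gf+e
$$

with $g$ and $e$ causal. In setting (S) it is called *stable* if $g$ and $e$ are given by stable systems.

*Remainder problem 3.3.*

(a) What is the least order of $e$ in (3.2)?

(b) What is the least order of $e$ in a stable factorization?

The remainder has to store whatever affects $hu$ before it appears in $fu$. To measure this, define for $j\ge1$ the space of signals

$$
(3.4)\qquad Q_j:=\{u\mid u_t=0\ (t\ge1),\quad (fu)_t=0\ (t\le j),\quad (hu)_t=0\ (1\le t<j)\},
$$

and put $W_j:=\{(hu)_j\mid u\in Q_j\}$. Since $zQ_{j+1}\subset Q_j$, we have $W_1\supset W_2\supset\cdots$.

**Definition 3.5.** The *relative latency* of $h$ over $f$ is

$$
\lambda(h|f):=\sum_{j\ge1}\dim W_j ,
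$$

which may be infinite. We write $\lambda_c$ or $\lambda_s$ to specify setting (C) or (S).

Call a $K$-linear space $V$ of signals *separating* if its elements vanish for $t\ge1$ and if, for each $0\ne u\in V$, there is $j\ge1$ with $(hu)_j\ne0$ and $(fu)_t=0$ for all $t\le j$.

**Proposition 3.6.** *The largest dimension of a separating space is $\lambda(h|f)$.*

*Proof.* For each $j$ choose elements of $Q_j$ whose values $(hu)_j$ form a basis of $W_j$. Let $u$ be a nontrivial linear combination of the chosen elements, and let $j$ be the least index occurring in it. Then $fu$ vanishes up to time $j$, while $(hu)_j\neq0$. So the chosen elements are independent and span a separating space.

Conversely, let $V$ be separating and put $V_j:=\{u\in V\mid (hu)_t=0,\ 1\le t<j\}$. Then $V_j\subset Q_j$, the quotient $V_j/V_{j+1}$ embeds in $W_j$, and $\bigcap V_j=0$. Hence $\dim V\le\lambda$. □

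**Proposition 3.7.** *Suppose that (3.2) holds on all signals, where $g$ and $e$ are causal but need not be linear. Suppose that the output of $e$ for $t\ge1$ is determined by the input for $t\ge1$ and by a function $x_1(u)$ of the earlier input. Then $x_1$ is injective on every separating space.*

*Proof.* Let $u\ne u'$ belong to a separating space. For some $j\geq 1$, the signals $fu$ and $fu'$ agree up to time $j$, while $(hu)_j\ne(hu')_j$. Causality of $g$ gives $(eu)_j\ne(eu')_j$. Both inputs vanish for $t\ge1$, so $x_1(u)\ne x_1(u')$. □

The same argument applies at any time. In particular, a remainder of the form (2.1) has $n_t\ge\lambda_c$ for all $t$. In a stable factorization it has $n_t\ge\lambda_s$ for all $t$.

## 4. Rigid families and stable products.

In this section a *family* is a real square matrix of the form

$$
(4.1)\qquad M(k)=A+\sum_{j=1}^{s}k_jb_jc_j,\qquad k\in\mathbb R^s,
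$$

with columns $b_j$ and rows $c_j$. It is *irreducible* if the $M(k)$ have no common invariant real subspace other than zero and the whole space. A maximal chain of common invariant subspaces puts any family in block triangular form. The diagonal blocks, called *composition factors*, are irreducible families, unique up to order and similarity.

**Definition 4.2.** A family is *rigid* if the number $j$ of nonzero eigenvalues of $M(k)$ is positive, and both $j$ and the product $c$ of these eigenvalues are independent of $k$. Its *rate* is then $|c|^{1/j}$. A family is *obstructed* if some composition factor is rigid with rate at least $1$.

Eigenvalues are counted with multiplicity. A *word* is a nonempty sequence $\alpha=(k^0,\dots,k^{\omega-1})$ of parameter vectors. We write $|\alpha|:=\omega$ and $M(\alpha):=M(k^{\omega-1})\cdots M(k^0)$.

**Theorem 4.3.** (i) *If a family is obstructed, there is no sequence $(k^t)$ for which $M(k^t)\cdots M(k^0)$ tends to zero.*

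(ii) *Given finitely many unobstructed families with the same parameters, there is a single word $\alpha$ for which all the products $M(\alpha)$ have spectral radius less than $1$.*

The proof requires three lemmas and the following observation.

(4.4) *A real polynomial that is affine in each variable separately, and has no real zero, is constant.*

Indeed, if the coefficient of some variable is nonzero at some point, one can solve for that variable.

Fix a family on a space $X$, a word $\alpha$ of length $\omega$, and $r>0$ such that $M(\alpha)$ has no eigenvalue of modulus $r^\omega$. Let $\Pi$ be the spectral projection of $M(\alpha)$ for the eigenvalues of larger modulus.

Let $\mathbf X$ be the direct sum of copies $X_t$ of $X$, $t\in\mathbb Z/\omega$. For a word $\beta=(k^t)$ of length $\omega$, let $\mathbf M(\beta)$ map each $X_t$ into $X_{t+1}$ by $M(k^t)$. Put $\mathbf A:=\mathbf M(\alpha)$. The matrices $\mathbf M(\beta)$ are obtained from $\mathbf A$ by adding linear combinations of the maps $\mathbf b_a\mathbf c_a$. Here $a=(j,t)$, the column $\mathbf b_a$ is $b_j$ placed in $X_{t+1}$, and the row $\mathbf c_a$ is $c_j$ acting on $X_t$.

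The diagonal blocks of $\mathbf A^\omega$ have the same eigenvalues as $M(\alpha)$. Let $\mathbf \Pi$ be the spectral projection of $\mathbf A$ for $|z|>r$. It is a polynomial in $\mathbf A^\omega$, so it preserves each $X_t$, and it equals $\Pi$ on $X_0$. On the circle $|z|=r$,

$$
(4.5)\qquad (zI-\mathbf A)^{-1}=\sum_{i\in\mathbb Z}G_iz^{-i},\qquad
G_i=\begin{cases}\mathbf A^{i-1}(I-\mathbf \Pi),& i\ge1,\\ -\mathbf A^{i-1}\mathbf \Pi,& i\le0,\end{cases}
$$

where negative powers are taken on $\operatorname{Im}\mathbf \Pi$. Form a directed graph on the indices $a$, with an edge of *weight* $i$ from $a'$ to $a$ whenever $\mathbf c_aG_i\mathbf b_{a'}\ne0$. The weight of a walk is the sum of the weights of its edges. Closed walks are understood to be nonempty.

**Lemma 4.6.** *The map $\Pi M(\beta)$ is injective on $\operatorname{Im}\Pi$ for every word $\beta$ of length divisible by $\omega$ if and only if the graph has no closed walk of weight zero.*

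*Proof.* Let $L$ be a positive multiple of $\omega$. The boundary value problem

$$
x_{t+1}=\mathbf Ax_t+\sum_j\mathbf b_{(j,t)}y_{j,t}\quad(0\le t<L),\qquad x_0\in\operatorname{Im}\Pi,\qquad \Pi x_L=0,
$$

with $x_t\in X_t$, has the unique solution $x_t=\sum_{j,\tau}G_{t-\tau}\mathbf b_{(j,\tau)}y_{j,\tau}$. Let $H$ be the matrix with entries $\mathbf c_{(j,t)}G_{t-\tau}\mathbf b_{(j',\tau)}$, where $0\le t,\tau<L$.

A word $\beta$ of length $L$ differs from the repetition of $\alpha$ by numbers $\Delta_{j,t}$, which we arrange in a diagonal matrix $\Delta$. Trajectories for $\beta$ are obtained by setting $y_{j,t}=\Delta_{j,t}\mathbf c_{(j,t)}x_t$. Hence a nonzero trajectory satisfies the boundary conditions exactly when $y=\Delta Hy$ has a nonzero solution.

Injectivity for all such $\beta$ therefore means that $\det(I-\Delta H)$ never vanishes. By (4.4), this says that all principal minors of $H$ vanish. That is equivalent to the absence of cycles in the graph of nonzero entries of $H$, because a shortest cycle yields a nonzero principal minor.

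Finally, a cycle of $H$ projects to a closed walk of weight zero. Conversely, a closed walk of weight zero lifts to a closed walk of $H$ when $L$ is large. □

**Lemma 4.7.** *Suppose that the family is irreducible, that $\Pi\ne0$, and that no closed walk has weight zero. Then the family is rigid, with rate greater than $r$.*

*Proof.* Call a subspace $Z=\bigoplus Z_t$, with $Z_t\subset X_t$, *admissible* if $M(k)Z_t\subset Z_{t+1}$ for all $k$ and $t$. Choose a minimal nonzero admissible $Z$. Its cyclic shifts are also minimal, and by irreducibility they span $\mathbf X$. Hence $\mathbf X$ is the direct sum of some of them. Replacing $Z$ by a shift, assume $\mathbf \Pi Z\ne0$.

We claim that all nonzero eigenvalues of $\mathbf A|Z$ lie in $|z|>r$, and that the lowest term of $\det(zI-\mathbf M(\beta)|Z)$ is independent of $\beta$.

Call $a$ *active* if $\mathbf b_a\mathbf c_aZ\ne0$. In that case $\mathbf b_a\in Z$. If no index is active, then $\mathbf \Pi Z$ is admissible and equals $Z$, and the claim follows. Otherwise restrict the graph to the active indices. Minimality of $Z$ has two consequences.

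(a) If $0\ne x\in Z_t$, then $\mathbf c_a\mathbf A^ix\ne0$ for some active $a$ and some $i\ge0$. Otherwise the vectors $\mathbf A^ix$ would span an admissible subspace, necessarily $Z$, on which every $\mathbf b_a\mathbf c_a$ vanishes.

(b) The vectors $\mathbf A^i\mathbf b_a$ span $Z$, and the graph is strongly connected. To see this, note that each $\mathbf A^i$, $i\geq 0$, is a linear combination of the matrices (4.5), by the Cayley–Hamilton theorem. Thus the vectors $\mathbf A^i\mathbf b_a$, with $a$ equal to or reachable from a given $a'$, span an admissible subspace, which must be $Z$. Every active $\mathbf c_a$ is nonzero on one of these vectors, so every active index is reachable from $a'$.

In a strongly connected graph, closed walks of both signs can be combined into one of weight zero. Hence all closed walks have weights of the same sign.

By (b), some $\mathbf \Pi\mathbf b_{a'}$ is nonzero. By (a), some sequence $i\mapsto\mathbf c_a\mathbf A^i\mathbf \Pi\mathbf b_{a'}$ is not identically zero. As $\mathbf A$ is invertible on $\operatorname{Im}\mathbf \Pi$, this sequence is nonzero for arbitrarily negative $i$. So there are edges from $a'$ to $a$ of arbitrarily negative weight, and all closed walks have negative weight.

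If $\mathbf A|Z$ had eigenvalues in $0<|z|<r$, the same reasoning, applied to their spectral projection, would give edges of arbitrarily large positive weight between two fixed indices. This is impossible. Thus, on $Z$, (4.5) is the Laurent expansion at $z=0$.

Let $G(z)$ be the matrix with entries $\mathbf c_a(zI-\mathbf A)^{-1}\mathbf b_{a'}$, for active $a,a'$. Since closed walks have negative weight, all principal minors of $G(z)$ vanish at $z=0$. With $\Delta$ the diagonal matrix of the active coordinates of $\beta-\alpha$, we obtain

$$
\frac{\det(zI-\mathbf M(\beta)|Z)}{\det(zI-\mathbf A|Z)}=\det(I-\Delta G(z))=1+O(z).
$$

This proves the claim.

Shifting $Z$ amounts to shifting $\beta$, so all shifts of $Z$ have the same lowest term. The number and the product of the nonzero eigenvalues of $\mathbf M(\beta)$ are therefore independent of $\beta$, and the geometric mean of their moduli exceeds $r$.

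For $\beta=(k,\dots,k)$ these eigenvalues are the nonzero eigenvalues of $M(k)$, multiplied by the $\omega$th roots of unity. So $M(k)$ has a fixed number of nonzero eigenvalues, and their product has fixed modulus. The product is real and continuous in $k$, hence constant. □

**Lemma 4.8.** *Suppose that (4.1) is rigid, with product $c$, and let $\Pi$ be the spectral projection of $A$ for its nonzero eigenvalues. Then, for every word $\beta$, the determinant of $\Pi M(\beta)$ on $\operatorname{Im}\Pi$ is $c^{|\beta|}$.*

*Proof.* Take $\alpha=(0)$ and $r$ small, and put $G(z):=[c_i(zI-A)^{-1}b_j]$. Rigidity gives $\det(I-\operatorname{diag}(k)G(z))=1+O(z)$ for all $k$. So all principal minors of $G$ vanish at zero.

Define the *value* of a simple cycle of indices as the order at $z=0$ of the product of the corresponding entries of $G$, poles counting negatively. We show that all values are positive.

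If not, choose a smallest index set $J$ carrying a cycle of nonpositive value. Let $m\le0$ be the least value of a cycle through all of $J$. Since the minor on $J$ vanishes at zero, two different cycles through $J$ have value $m$. An edge of the second that is not in the first forms, with a path of the first, a shorter cycle. The remaining edges of the two cycles, counted with multiplicity, split into simple cycles, at most one of which passes through all of $J$. Shorter cycles have positive value. Adding values gives $2m>m$, a contradiction.

All closed walks consequently have negative weight. By Lemma 4.6 the determinant in question never vanishes. It is affine in each coordinate of $\beta$, since each enters through a term of rank at most one. By (4.4) it equals its value $c^{|\beta|}$ at the zero word. □

Part (ii) of the theorem is proved by lowering the growth of an exterior power. The device of sending an expanding direction into a weaker subspace is borrowed from the theory of Lyapunov exponents (Bochi and Viana [2005], Bochi and Morris [2015]). Lemma 4.7 allows us to carry it out without leaving the family.

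*Proof of Theorem 4.3.* Part (i) follows from Lemma 4.8, applied to the offending composition factor.

For (ii), replace the families by their composition factors. Let $N$ be the largest size of a factor. Choose $0<\theta<1$ greater than the rates of all rigid factors, and put $\eta:=\theta^{1/N}$. For a factor $M$ and a word $\alpha$, let $\rho_j(M,\alpha)$ be the spectral radius of the exterior power $\bigwedge^jM(\alpha)$, raised to the power $1/|\alpha|$. Let $\Psi(\alpha)\ge0$ be the sum of these numbers over all factors and all $j\geq1$.

It suffices to show that, whenever some $M(\alpha)$ has spectral radius at least $1$, another word lowers $\Psi$ by a fixed positive amount. This cannot happen indefinitely.

Let $r_1\ge\dots\ge r_n$ be the moduli of the eigenvalues of such an $M(\alpha)$, raised to the power $1/|\alpha|$, and put $r_{n+1}:=0$. Let $j$ be the first index with $r_{j+1}<\eta r_j$. Since $r_1\geq 1$, we have $r_j>\theta$ and $\rho:=\rho_j(M,\alpha)\ge\theta^N$. Choose $r$ with $\max(\theta,r_{j+1})<r<r_j$. The corresponding projection $\Pi$ has rank $j$.

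The factor is not rigid with rate greater than $r$. By Lemmas 4.7 and 4.6, there is therefore a word $\beta$ with $\bigwedge^j(\Pi M(\beta)\Pi)=0$. Moreover, as $m\to\infty$,

$$
\textstyle\bigwedge^jM(\alpha)^m=c^m\bigwedge^j\Pi+O\big((\eta\rho)^{m|\alpha|}\big),\qquad |c|=\rho^{|\alpha|}.
$$

For the concatenation $\alpha_m:=\alpha^m\beta\alpha^m$ the product of the leading terms vanishes, and so

$$
\textstyle\bigwedge^jM(\alpha_m)=O\big((\eta\rho^2)^{m|\alpha|}\big).
$$

Thus $\limsup_m\rho_j(M,\alpha_m)\le\sqrt\eta\,\rho$. By the spectral radius formula, every other term of $\Psi(\alpha_m)$ has upper limit at most its value at $\alpha$. For large $m$ we conclude that

$$
\Psi(\alpha_m)\le\Psi(\alpha)-\tfrac12\theta^N(1-\sqrt\eta).\qquad\square
$$

We record a consequence for the discrete-time form of a problem of Brockett [1999]. For earlier results with one input and one output, see Aeyels and Willems [1992], Leonov [2002], and Artstein and Weiss [2005].

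**Corollary 4.9.** *Let $(A,B,C)$ be real, reachable, observable and of positive dimension. If $G(z)=C(zI-A)^{-1}B$ vanishes at $z=0$ and $|\det A|\ge1$, no gain sequence $F_t$ stabilizes $x_{t+1}=(A+BF_tC)x_t$. In every other case a periodic one does.*

*Proof.* A nonzero subspace invariant under all $A+BFC$ is not contained in $\ker C$. It therefore contains $\operatorname{Im}B$ and is the whole space. So the family is irreducible. If it is rigid, gains with one nonzero entry show that $G(0)=0$. Conversely, if $G(0)=0$, then $A$ is invertible by minimality, and $\det(A+BFC)=\det A$. Now apply Theorem 4.3. □

## 5. Causal factorization with remainder.

We return to matrices $f$ and $h$ over $\mathscr S$, in either setting. A *relation* is a pair $(p,r)$ of rows of polynomials in $z^{-1}$ such that

$$
(5.1)\qquad ph-r=\gamma f\quad\text{for some row }\gamma\text{ over }\mathscr S .
$$

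Its *degree* is the largest degree of an entry of $p$ or $r$, and its *head* is $p(\infty)$.

**Lemma 5.2.** *A constant row $a$ annihilates $W_j$ if and only if it is the head of a relation of degree less than $j$.*

*Proof.* Applying such a relation to $u\in Q_j$ at time $j$ gives $a(hu)_j=0$.

Conversely, let $aW_j=0$, and consider the signals with $(fu)_t=0$ for $t\le j$. If also $u_1,\dots,u_j$ and $(hu)_1,\dots,(hu)_{j-1}$ vanish, then the truncation of $u$ to $t\le0$ lies in $Q_j$, whence $a(hu)_j=0$. On the signals considered, $a(hu)_j$ is thus a linear function of these finitely many values. In other words $((ph-r)u)_j=0$ there, for some $p,r$ of degree less than $j$ with $p(\infty)=a$. Lemma 2.2, shifted to time $j$, gives (5.1). □

In setting (S), clearing the denominators of $h$ shows that every row is the head of a relation. So $\lambda_s$ is finite.

Suppose that $\lambda<\infty$. Choose a basis $a_1,\dots,a_q$ of the dual of $W$ that contains a basis of the annihilator of each $W_j$. Let $d_i$ be the least $d\ge0$ with $a_iW_{d+1}=0$. Then

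$$
(5.3)\qquad \#\{i\mid d_i\ge j\}=\dim W_j,\qquad d_1+\dots+d_q=\lambda .
$$

Let $\mathscr R_i$ be the set of relations with head $a_i$ and degree at most $d_i$. By Lemma 5.2 it is a nonempty finite dimensional affine space.

**Lemma 5.4.** *For each $i$ and $t$, let $(p_i^t,r_i^t)$ be a relation with head $a_i$. The equations*

$$
(5.5)\qquad (p_i^tw)_t=(r_i^tu)_t,\qquad i=1,\dots,q,\quad t\in\mathbb Z,
$$

*define the remainder $e:u\mapsto w$ of a factorization (3.2). If $(p_i^t,r_i^t)\in\mathscr R_i$ throughout, then $e$ has a realization of order $\lambda$.*

*In setting (S), suppose that the relations are periodic in $t$, and that every $w$ satisfying (5.5) with $u=0$ from some time on tends to zero. Then $g$ and $e$ can be taken stable and periodic, and the realization just mentioned is stable.*

*Proof.* The heads are independent, so (5.5) determines $w_t$ recursively. Let $\gamma_i^t$ be as in (5.1), and define $g:y\mapsto w'$ by $(p_i^tw')_t=(\gamma_i^ty)_t$. For $u\in\Lambda U$, both $hu-eu$ and $gfu$ satisfy this recursion with $y=fu$. Hence $h=gf+e$.

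To realize $e$, give equation $(i,t)$ one scalar register, which accumulates the terms belonging to times $t-d_i,\dots,t-1$. This register is part of the state at the $d_i$ times $t-d_i+1,\dots,t$. At each time there are $\sum d_i=\lambda$ registers.

Under the last hypothesis, the output tends to zero in any free motion, and so do the registers. In general, choose the $\gamma_i^t$ periodically. Each of $g$ and $e$ then consists of finitely many stable filters followed by a stable periodic recursion. □

**Theorem 5.6.** *Let $f$ and $h$ be causal $\Lambda K$-linear maps over any field, and let $\lambda=\lambda_c(h|f)$. The least order of a remainder of $h$ over $f$ is $\lambda$. If $\lambda$ is finite, it is attained with $g$ and $e$ time-invariant.*

*For nonlinear causal $g$ and $e$, the remainder still needs at least $|K|^\lambda$ states when $K$ is finite. When $K=\mathbb R$ and its state depends continuously on the input, it needs at least $\lambda$ real state variables.*

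*Proof.* The lower bounds follow from Propositions 3.6 and 3.7, together with invariance of domain in the last case. For the upper bound, use Lemma 5.4 with relations in $\mathscr R_i$ that do not depend on $t$. □

*Remark 5.7.* Let $f$ and $h$ be strictly causal, as can be arranged by a common delay. By shift invariance, $W_1=0$ is then equivalent to $\ker\pi^-f\subset\ker\pi^-h$. Also, a remainder of order zero is static and strictly causal, hence zero. So the case $\lambda=0$ is the factorization theorem of Hammer and Heymann.

The two relative latencies differ only on account of unstable zeros.

**Proposition 5.8.** *In setting (S), let $\zeta$ be the number of zeros of $f$ in $1\le|z|<\infty$, counted with multiplicity. Then $\lambda_c\le\lambda_s\le\lambda_c+\zeta$.*

*Proof.* The first inequality is clear from (3.4). For the second, write $f=F_1\operatorname{diag}(z^{-k_i}\psi_i)F_2$, with $F_1$ left invertible and $F_2$ right invertible over $\mathscr S$, and with $\psi_i$ as in the proof of Lemma 2.2. Then $\zeta=\sum\deg\psi_i$. Put $f_0:=\operatorname{diag}(z^{-k_i})F_2$.

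If $\gamma$ is causal and $\gamma f_0$ is over $\mathscr S$, then so is $\gamma$. Lemma 5.2 therefore gives $\lambda_s(h|f_0)=\lambda_c(h|f_0)=\lambda_c(h|f)$.

On a separating space for $f$, the $i$th component of $f_0u$ is annihilated by $\psi_i$ for $t\le1$. Thus $\zeta$ linear conditions make $f_0u$ vanish for $t\le1$, and $f_0u$ then vanishes for as long as $fu$ does. The resulting subspace is separating for $f_0$, and Proposition 3.6 completes the proof. □

## 6. Stable remainders: the exact order.

Throughout this section we are in setting (S), and $\lambda=\lambda_s(h|f)$. For the application to feedback, the remainder will also need a stable inverse. We treat that requirement under the hypothesis

(6.1) *$f$ is strictly causal, $h$ is bicausal, and $\begin{bmatrix}h(z)\\ f(z)\end{bmatrix}$ has full column rank for all $|z|\ge1$.*

Choose affine coordinates on each $\mathscr R_i$ and collect them in a vector $k$. Stacking the corresponding relations gives matrices

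$$
P(k)=\sum_{j=0}^{d}P_j(k)z^{-j},\qquad R(k)=\sum_{j=0}^{d}R_j(k)z^{-j},\qquad d:=\max d_i .
$$

The matrix $P_0$ is constant and invertible. Let $M_P(k)$ be the block companion matrix of the recursion

$$
w_t=-P_0^{-1}\sum_{j=1}^dP_j(k)w_{t-j}.
$$

Each coordinate of $k$ affects one row of $P$, so $M_P$ is a family of the form (4.1). Under (6.1), $R_0=P_0h(\infty)$ is also constant and invertible, and we define the family $M_R$ in the same way. If $d=0$, the matrices are empty and the families are unobstructed.

We can now state the main result.

**Theorem 6.2.** *Let $f$ and $h$ be stable causal real rational matrices, and let $\lambda=\lambda_s(h|f)$.*

(i) *Among all stable, possibly time-varying, factorizations $h=gf+e$, the least order of $e$ is $\lambda$ if $M_P$ is unobstructed, and $\lambda+1$ otherwise.*

(ii) *Assume (6.1). Among those stable factorizations in which $e$ has a stable inverse, the least order of $e$ is $\lambda$ if both $M_P$ and $M_R$ are unobstructed, and $\lambda+1$ otherwise.*

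*In all cases the least order is attained with $g$ and $e$ periodic.*

We first show that every remainder of order $\lambda$ arises from (5.5).

**Lemma 6.3.** *If a stable factorization has a remainder $e$ of order $\lambda$, there is a sequence $(k^t)$ with $M_P(k^t)\cdots M_P(k^0)\to0$. If (6.1) holds and $e$ has a stable inverse, then also $M_R(k^t)\cdots M_R(k^0)\to0$.*

*Proof.* By Propositions 3.6 and 3.7, $n_t=\lambda$ for all $t$, and every state is reached by some signal.

Let $O_j(t)$ be the space of states at time $t$ whose free response vanishes at the first $j-1$ instants. Let $W_j(t)$ be the set of values of these responses at the $j$th instant. Then $O_j(t)/O_{j+1}(t)\cong W_j(t)$, so $\sum_j\dim W_j(t)\le\lambda$. On the other hand, $eu$ agrees with $hu$ for as long as $fu$ vanishes. Applying this to shifts of $Q_j$ gives $W_j\subset W_j(t)$. Consequently

$$
W_j(t)=W_j,\qquad \bigcap_jO_j(t)=0 .
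$$

In particular, $e$ is observable from every initial time.

Consider the trajectories of $e$ on $[t-d_i,t]$. If the inputs on this interval and the outputs before time $t$ vanish, then $w_t\in W_{d_i+1}$, so $a_iw_t=0$. Hence all these trajectories satisfy an equation (5.5) of degree at most $d_i$, with $p_i^t(\infty)=a_i$. For a signal $u$ with $fu$ vanishing up to time $t$, we may substitute $w=hu$. Lemma 2.2 then shows that $(p_i^t,r_i^t)\in\mathscr R_i$. Let $k^t$ be the coordinates of these $q$ relations.

The sequences $(w_t)_{t\ge0}$ satisfying $(p_i^tw)_t=0$ whenever $t\ge d_i$ form a space of dimension $\sum d_i=\lambda$. This space contains the free responses of $e$, which by observability also form a space of dimension $\lambda$. So all its elements tend to zero. Every solution of the companion recursion started at time $0$ belongs to it, and the first assertion follows.

Under (6.1) we have $E_t=h(\infty)$, which is invertible. Each state at time $0$ thus determines a unique input $(u_t)_{t\ge0}$ that keeps the output zero. By observability these inputs form a space of dimension $\lambda$. By the same count as before, they are all the solutions of $(r_i^tu)_t=0$, $t\ge d_i$.

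Extend such an input to $t<0$ by a signal reaching the given state. Then $eu$ vanishes for $t\ge0$, so $u=e^{-1}(eu)$ tends to zero by the stability of $e^{-1}$. This gives the second assertion. □

The next lemma removes any obstruction at the cost of one state. Treating two systems in successive parts of a period follows Khargonekar, Poolla and Tannenbaum [1985]. Periodic resetting of an unstable filter, by means of a complete second copy, appears in Wang and Smith [1997].

**Lemma 6.4.** *There is a stable periodic factorization whose remainder has order at most $\lambda+1$. Under (6.1), the remainder can be chosen to have a stable inverse as well.*

*Proof.* Put $P:=P(0)$ and $R:=R(0)$. Let $\delta$ be a polynomial in $z^{-1}$ that is a unit of $\mathscr S$ and clears the denominators of $h$ and $f$. Corresponding rows of

$$
P':=\begin{bmatrix}\delta I\\0\end{bmatrix},\qquad R':=\begin{bmatrix}\delta h\\ \delta f\end{bmatrix}
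$$

form relations. Let $D$ exceed the degrees of $P,R,P',R'$, and put $N:=qD$.

A *round* is an interval of $3N$ instants, numbered $0,\dots,3N-1$. On a round we impose

$$
(Pw-Ru)_t=\begin{cases}0,&t<2N,\\ b_t\sigma,&t\ge2N,\end{cases}
\qquad
\sigma:=\sum_{\tau=N}^{2N-1}c_\tau(P'w-R'u)_{\tau-1},
$$

where the columns $b_t$ and rows $c_\tau$ are to be chosen. Rounds are disjoint, and outside them we impose $(Pw-Ru)_t=0$.

These equations have the form (5.5), for relations with heads $a_i$. They are realized by the $\lambda$ registers of Lemma 5.4 for $(P,R)$ and one further register. The latter accumulates $\sigma$, which involves only values of $u$ and $w$ within the round, and holds it until the round ends.

Set $u=0$ and $\xi_t:=(w_{t-1},\dots,w_{t-D})$. The equations $(Pw)_t=\kappa_t$ take the form $\xi_{t+1}=A\xi_t+B\kappa_t$, with $(A,B)$ reachable, and $(P'w)_{t-1}=C\xi_t$. Since $\delta$ has no zeros in $|z|\ge1$, the matrix $A$ is stable on the unobservable subspace $\mathscr N$ of $(C,A)$.

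The transition matrix of a round is $(A^{2N}+bc)A^N$. By choice of the $b_t$ and $c_\tau$, the column $b$ can be made arbitrary, and $c$ can be any row annihilating $\mathscr N$. Every round acts on $\mathscr N$ as $A^{3N}$.

In the quotient by $\mathscr N$, let $V$ be the image of the product of the preceding rounds. If $A^NV\ne0$, choose $\xi\in A^NV$ and $c$ with $c\xi=1$, and take $b=-A^{2N}\xi$. Otherwise take $b=0$. Each round then lowers the dimension of a nonzero image, so $N$ consecutive rounds have product zero on the quotient. Every periodic schedule containing these rounds makes the recursion for $w$ stable. The registers tend to zero with $w$, and Lemma 5.4 gives the first assertion.

For the inverse, solve the same equations for $u_t$ and set $w=0$. The same argument applies, with $R,R'$ in place of $P,P'$. The unobservable part is again stable, because by (6.1) $R'(z)$ is injective for $|z|\ge1$. This yields a second block of $N$ rounds. Let the period consist of both blocks. For each of the two recursions, the transition over a period has a zero factor on the relevant quotient. Hence both are stable. □

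*Proof of Theorem 6.2.* By §3 and Lemma 6.4, the least order is $\lambda$ or $\lambda+1$. If it is $\lambda$, then Lemma 6.3 and Theorem 4.3(i) show that the families concerned are unobstructed.

Conversely, suppose that they are unobstructed. Take the word provided by Theorem 4.3(ii), repeat it periodically, and use the corresponding relations in (5.5). Lemma 5.4 gives a stable periodic factorization with a remainder of order $\lambda$. In case (ii), solving (5.5) for $u_t$ realizes $e^{-1}$. Its free motion is governed by $M_R$, so it is stable too. □

The theorem also determines the least order of the causal factor itself. This solves the stable minimal design problem in the class of time-varying systems.

**Corollary 6.5.** *Let $f$ and $h$ be real rational, with $h=g_0f$ for some $g_0$ over $\mathscr S$. Let $\phi$ be a right invertible matrix over $\mathscr S$ whose kernel in $\Lambda Y$ is $\operatorname{Im}f$. Then the least order of a stable, possibly time-varying, system $e$ with $h=ef$ is the number given by Theorem 6.2(i) for $g_0$ over $\phi$.*

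*Proof.* The Smith form provides $\phi$ (with no rows if $f$ is onto). If $g_0=g\phi+e$, then $ef=h$. Conversely, let $ef=h$ with $e$ stable, and let $\phi\phi'=I$ over $\mathscr S$. The map $I-\phi'\phi$ takes values in $\operatorname{Im}f$, where $g_0-e$ vanishes. Hence $g_0=((g_0-e)\phi')\phi+e$ is a stable factorization. □

For rational data, the Smith form turns (5.1), in each degree, into finitely many linear equations. The criterion of Theorem 6.2 therefore involves only finitely many constant matrices. The proof of Theorem 4.3 gives no bound on the period.

## 7. Precompensator remainders and internal stability.

Applying Theorem 5.6 to (3.1) answers the question raised by Hammer and Heymann.

**Theorem 7.1.** *Let $f$ be a strictly causal and $l$ a bicausal $\Lambda K$-linear map, over any field. The least order of a precompensator remainder for $l$ is $\lambda_c(l|fl)$. If this number is finite, it is attained by a time-invariant representation with $v$ bicausal.*

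*Proof.* Only bicausality remains to be checked, and it follows from $v(\infty)=l(\infty)$. □

*Remark 7.2.* Let $f$ be injective, with latency indices $\nu_i$. Up to bicausal factors, $fl$ is $\operatorname{diag}(z^{-\nu_i-1})$ with zero rows appended (Hammer and Heymann [1981, Corollary 6.22]). Hence $\dim Q_1=\sum\nu_i$. Every separating space lies in $Q_1$, and we recover their bound $\lambda_c\le\sum\nu_i$. They also bound the individual reachability indices of their remainder. No such claim is made here for a remainder of least order.

Now let $f$ and $l$ be real rational. A representation by systems (2.1), with bounded dimensions and coefficients, is *internally stable* if $v$ is stable and the loop formed by $g$ and a minimal realization of $f$ is stable. This requires $l$ and $fl$ to be stable, although $f$ itself may be unstable.

**Theorem 7.3.** *Let $f$ be strictly causal and $l$ bicausal, both real rational. Assume that $l$ and $fl$ are stable, and coprime in the sense that $\begin{bmatrix}l\\ fl\end{bmatrix}$ has full column rank for $|z|\ge1$. Form $\lambda=\lambda_s(l|fl)$ and the families $M_P,M_R$ for $l$ over $fl$.*

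*Among all internally stable, possibly time-varying, representations of $l$, the least order of the precompensator remainder is $\lambda$ if both families are unobstructed, and $\lambda+1$ otherwise. It is attained by a periodic representation in which $g$, $v$ and $v^{-1}$ are stable.*

*Proof.* Hypothesis (6.1) holds for $l$ over $fl$, so we reduce the statement to Theorem 6.2(ii).

Let $(v,g)$ be internally stable and put $S:=(I+gf)^{-1}$. The closed loop maps $S$, $fS$, $Sg$ and $fSg$ are stable. By coprimeness, $T_1l+T_2fl=I$ for some $T_1,T_2$ over $\mathscr S$. Since $l=Sv$,

$$
v^{-1}=T_1S+T_2fS,\qquad g=v\,(T_1Sg+T_2fSg).
$$

Thus (3.1) is a stable factorization whose remainder has a stable inverse.

Conversely, suppose that (3.1) holds with $g$, $v$ and $v^{-1}$ stable and periodic. Consider a free motion of the loop for $t\ge0$, with plant input $u$. Extend $u$ to $t<0$ by a finitely supported input that brings the plant to its given initial state. Put $y:=fu$ and $\beta:=u+gy$, with $g$ started from rest.

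For $t\ge0$, $\beta$ is the difference of two responses of $g$ to the same input, so it decays exponentially. Since $I+gf=vl^{-1}$, we have $u=lv^{-1}\beta$ and $y=flv^{-1}\beta$, and both tend to zero. The state of the plant then tends to zero by observability, and that of $g$ by stability. The loop is periodic, hence stable. □

We close with two examples. In both, $f=z^{-\nu-1}$ is scalar, with latency index $\nu$, and $l$ is a unit of $\mathscr S$ with $l(\infty)=1$. Only $l$ modulo $z^{-\nu-1}$ matters, and this can be prescribed arbitrarily: take a sufficiently long Taylor section of the exponential of the truncated logarithm.

*Example 7.4.* Let $\nu\ge2$, $a>1$ and $l\equiv(1-az^{-1})^{-1}$. Then $\lambda=1$, and $\mathscr R_1$ consists of the single relation $(1-az^{-1},1)$. The family $M_P=(a)$ is obstructed. So the least internally stable order is $2$, for every $\nu$.

For comparison, let $v$ be a time-invariant remainder of order $n$ in an internally stable representation. Then $v$ and $v^{-1}$ are stable, so

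$$
v=\prod_{i=1}^n\frac{1-\zeta_iz^{-1}}{1-\mu_iz^{-1}},\qquad|\zeta_i|,|\mu_i|<1 .
$$

Comparing the coefficients of $z^{-\nu}$ in $\log v$ and $\log l$ gives $\sum\mu_i^\nu-\sum\zeta_i^\nu=a^\nu$. Hence $n>a^\nu/2$.

*Example 7.5.* Let $\nu=3$ and $l\equiv1+z^{-1}-cz^{-3}$, with $c\ne0$. Then $\lambda=2$, and the characteristic polynomials of $M_P$ and $M_R$ are

$$
z^2+kz+c,\qquad z^2+z+c+k(z+1).
$$

Both are irreducible in $\mathbb R[z,k]$, so both families are irreducible. The first is rigid with rate $|c|^{1/2}$, and the second is not rigid. The least internally stable order is therefore $2$ for $|c|<1$ and $3$ for $|c|\ge1$. In the latter case the extra state is needed although no single pole is fixed. For $-1<c<0$, the second polynomial has a zero below $-1$ for every $k$, so order $2$ is attained only with time variation.

## REFERENCES

D. AEYELS and J. L. WILLEMS [1992], Pole assignment for linear time-invariant systems by periodic memoryless output feedback, Automatica, 28, pp. 1159–1168.

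B. D. O. ANDERSON and J. B. MOORE [1981], Time-varying feedback laws for decentralized control, IEEE Trans. Automat. Control, AC-26, pp. 1133–1139.

A. C. ANTOULAS, J. A. BALL, J. KANG and J. C. WILLEMS [1990], On the solution of the minimal rational interpolation problem, Linear Algebra Appl., 137/138, pp. 511–573.

Z. ARTSTEIN and G. WEISS [2005], State nullification by memoryless output feedback, Math. Control Signals Systems, 17, pp. 38–56.

J. BOCHI and I. D. MORRIS [2015], Continuity properties of the lower spectral radius, Proc. London Math. Soc., 110, pp. 477–509.

J. BOCHI and M. VIANA [2005], The Lyapunov exponents of generic volume-preserving and symplectic maps, Ann. of Math., 161, pp. 1423–1485.

R. W. BROCKETT [1999], A stabilization problem, in Open Problems in Mathematical Systems and Control Theory, Springer, London.

T. FERNANDO [2026], Complete characterization of minimum-order functional observers from Darouach to Luenberger, arXiv:2609.37992.

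G. D. FORNEY, JR. [1975], Minimal bases of rational vector spaces, with applications to multivariable linear systems, SIAM J. Control, 13, pp. 493–520.

J. HAMMER [1983a], Feedback representation of precompensators, Int. J. Control, 37, pp. 37–61.

——— [1983b], Stability and nonsingular stable precompensation: an algebraic approach, Math. Systems Theory, 16, pp. 265–296.

J. HAMMER and M. HEYMANN [1981], Causal factorization and linear feedback, SIAM J. Control Optim., 19, pp. 445–468; also arXiv:2006.02320.

R. E. KALMAN [1971], On minimal partial realizations of a linear input/output map, in Aspects of Network and System Theory, Holt, Rinehart and Winston, New York.

P. P. KHARGONEKAR, K. POOLLA and A. TANNENBAUM [1985], Robust control of linear time-invariant plants using periodic compensation, IEEE Trans. Automat. Control, AC-30, pp. 1088–1096.

G. A. LEONOV [2002], The Brockett problem for linear discrete control systems, Automat. Remote Control, 63, pp. 777–781.

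R. W. SCOTT and B. D. O. ANDERSON [1978], Least order, stable solution of the exact model matching problem, Automatica, 14, pp. 481–492.

A. J. TETHER [1970], Construction of minimal linear state-variable models from finite input-output data, IEEE Trans. Automat. Control, AC-15, pp. 427–436.

A. WANG and J. O. SMITH [1997], On fast FIR filters implemented as tail-canceling IIR filters, IEEE Trans. Signal Process., 45, pp. 1415–1427.

S. H. WANG and E. J. DAVISON [1973], A minimization algorithm for the design of linear multivariable systems, IEEE Trans. Automat. Control, AC-18, pp. 220–225.
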